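# How Nonmonotone Should You Be? The Price of Monotonicity for Stochastic Line Search in Over-Parameterized Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmonotone stochastic line searches beat monotone ones in experiments, but their known rates under interpolation only match the monotone rates. We determine what nonmonotonicity is worth in one-pass noiseless least squares with Gaussian features. The eigenvalues decay as $j^{-\nu}$ and gradient descent has loss $k^{-\zeta}$, with $1<\nu\le2$ and $0<\zeta<2-1/\nu$. We consider all rules that choose their batch sizes freely, see the current mini-batch only through its loss along the search ray, and never multiply that loss by more than $\rho$. When $\rho$ is a fixed nonnegative power of $1/\varepsilon$, the optimal number of samples for reaching loss $\varepsilon$ is
$$\max\Big\{\varepsilon^{-1/\zeta}\rho^{-\frac{\nu-1}{2\nu-1}},\ \varepsilon^{-1/(\nu\zeta)}\Big\},$$
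up to a factor $\varepsilon^{o(1)}$. In particular, no monotone line search improves on the exponent of constant-step SGD. The stochastic Zhang–Hager test, with suitable trial steps and batch sizes, is polynomially faster than all of them.

## 1 Introduction

A stochastic line search selects the step size of Stochastic Gradient Descent (SGD) by evaluating the mini-batch loss along the negative mini-batch gradient. The Armijo version of Vaswani et al. (2019) requires this loss to decrease. Galli, Rauhut and Schmidt (2023) argued that the requirement is harmful. Their method PoNoS combines a Polyak trial step with the nonmonotone test of Zhang and Hager (2004), and it trains over-parameterized models faster. Their theorems, however, only show that a small amount of nonmonotonicity preserves the monotone rates.

This leaves two questions. Is monotonicity itself the obstacle, or could a cleverer monotone rule do equally well? If it is the obstacle, how large an increase of the loss buys a given speed-up?

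We answer both for one-pass noiseless Gaussian regression with spectral exponent $1<\nu\le2$ and source exponent $0<\zeta<2-1/\nu$. A line search here is any rule that sees the current batch only through its loss along the search ray. The answer is governed by
$$\gamma=\frac{\nu-1}{2\nu-1}.$$
The table gives the optimal number of samples for reaching loss $\varepsilon$, up to factors $\varepsilon^{o(1)}$.

| A step may raise the mini-batch loss | Samples | For $\nu=2,\ \zeta=1$ |
|---|---|---|
| never, or by a bounded factor | $\varepsilon^{-1/\zeta}$ | $\varepsilon^{-1}$ |
| up to the initial loss | $\varepsilon^{-1/\zeta+\gamma}$ | $\varepsilon^{-2/3}$ |
| by a factor $\varepsilon^{-r}$ | $\max\{\varepsilon^{-1/\zeta+\gamma r},\varepsilon^{-1/(\nu\zeta)}\}$ | $\max\{\varepsilon^{-1+r/3},\varepsilon^{-1/2}\}$ |
| without limit | $\varepsilon^{-1/(\nu\zeta)}$ | $\varepsilon^{-1/2}$ |

The lower bounds hold on every instance of the model. They allow adaptive batch sizes, randomization, unlimited memory and knowledge of the solution. Their main difficulty is that a line search correlates the step size with the gradient noise. We show that the loss along the ray reveals too little about the noise in flat directions for this correlation to help.

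The upper bounds come from a recursive sequence of long trial steps, for which we control the loss at every intermediate iterate.

## 2 Related Works

Nonmonotone line searches were introduced by Grippo et al. (1986), and the averaged reference value by Zhang and Hager (2004). Galli et al. (2023) is the closest work to ours. Later analyses treat general search directions (Lapucci and Pucci, 2024) and large deterministic steps (Galli et al., 2026). Vaswani and Babanezhad (2025) prove that Armijo search can beat constant steps under non-uniform smoothness. These papers analyze particular algorithms. We know of no earlier result that gives the optimal rate over all stochastic line searches as a function of the permitted increase.

Acceleration by long steps goes back to the Chebyshev steps of Young (1953). Agarwal et al. (2021) studied stable fractal orderings of these steps, and Altschuler and Parrilo (2025) gave a recursive schedule for convex functions. The preprint *The Sample Cost of Long Gradient Steps* gives larger batches to longer steps under noise of bounded variance. Our construction uses these three ideas: Chebyshev roots, recursion and step-dependent batches. Here the noise is proportional to the loss, so every spike feeds back into later steps, and the height of the spikes is the resource to be optimized.

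In the power-law model with $\zeta<2-1/\nu$, constant-step SGD needs order $\varepsilon^{-1/\zeta}$ samples (Berthier et al., 2020; Yarotsky, 2025). Li et al. (2026) optimize learning-rate schedules under a stability cap, in the presence of label noise. Better exponents have been obtained by changing the search direction, through momentum (Zhang et al., 2024; Ferbach et al., 2025) or infinite linear memory (Yarotsky, 2025). We keep the SGD direction. Our expansion over noise events is a relative of the propagator expansion described by Yarotsky (2025).

The lower bound uses two classical devices: the first step of the bidiagonalization of a Gaussian matrix, and the integration by parts of Malliavin calculus.

## 3 Methods

**Model.** Features are $x\sim N(0,H)$ in $\mathbb R^d$, labels are $\langle x,w^*\rangle$, and
$$f(w)=\tfrac12\mathbb E\langle x,w-w^*\rangle^2 .$$
Interpolation holds, since $w^*$ fits every sample. We work in an eigenbasis of $H$, with $\lambda_1\ge\dots\ge\lambda_d$, and rescale so that $\operatorname{tr}H=1/2$. For $\nu>1$ and $\zeta>0$ we assume
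$$\lambda_j\asymp j^{-\nu},\qquad \lambda_j(w_{0,j}-w^*_j)^2\asymp j^{-1-\nu\zeta}\quad(j\le d),\qquad d\ge\varepsilon^{-2/\zeta}.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the constants in (1) and on fixed exponents, but never on $d$, $\varepsilon$, $\rho$ or the method.

**Line searches.** At iteration $k$ a method picks a batch size $b_k\ge1$ and draws $b_k$ fresh samples. Let $f_k$ be their average loss, and put
$$g_k=\nabla f_k(w_k),\qquad \varphi_k(\eta)=f_k(w_k-\eta g_k),\qquad w_{k+1}=w_k-\eta_kg_k .$$
The *past* consists of $H$, $w^*$, $w_0$, all earlier batches and an independent random seed. The method is a **line search** if $b_k$ is a measurable function of the past, and $\eta_k\in\mathbb R$ is a measurable function of the past and of the whole function $\varphi_k$.

Since $\|g_k\|^2=-\varphi_k'(0)$, this covers Armijo, Wolfe and exact searches, Polyak steps, PoNoS and all predetermined schedules. It excludes rules that inspect the coordinates of the current gradient.

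A line search has **tolerance** $\rho\ge1$ if $\varphi_k(\eta_k)\le\rho\,\varphi_k(0)$ for all $k$. Tolerance $1$ means monotone. It has **level** $\bar f>0$ if $\varphi_k(\eta_k)\le\max\{\varphi_k(0),\bar f\}$ for all $k$. The choice $\bar f=f(w_0)$ mirrors the classical deterministic nonmonotone rules, which stay in the initial level set.

A run **succeeds within $n$ samples** if $f(w_k)\le\varepsilon$ for some $k$ with $b_0+\dots+b_{k-1}\le n$. Let $\mathcal N(\varepsilon,\rho)$ be the least $n$ for which some line search of tolerance $\rho$ succeeds with probability at least $1/2$. Define $\mathcal N_{\rm level}(\varepsilon,\bar f)$ in the same way.

**The proposed method.** Algorithm 1 (Appendix A) starts each iteration from a predetermined trial step and halves it until
$$\varphi_k(\eta)\le C_k-\tfrac12\eta\|g_k\|^2,\tag{2}$$
where $C_k\ge\varphi_k(0)$ is a reference value. The default test of Galli et al. (2023), with their parameter $\xi=1$, is (2) with
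$$C_k=\max\Big\{\frac{kC_{k-1}+\varphi_k(0)}{k+1},\ \varphi_k(0)\Big\}.\tag{3}$$

## 4 Rates of Convergence

All proofs are in Appendix B. Condition (4) below covers tolerance $\rho$, and also level $\bar f$ with $\rho=\bar f/\varepsilon$.

**Theorem 1.** *Assume (1) with $\nu>1$ and $\zeta>0$, and fix $\delta>0$. There are $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $\rho\ge1$. If a line search satisfies*
$$\varphi_k(\eta_k)\le\rho\max\{\varphi_k(0),\varepsilon\}\quad\text{for all }k,\tag{4}$$
*then with probability at least $3/4$ it does not succeed within*
$$c\max\big\{\varepsilon^{-1/\zeta}\rho^{-\gamma-\delta},\ \varepsilon^{-1/(\nu\zeta)}\big\}$$
*samples.*

For bounded $\rho$ this is $\Omega(\varepsilon^{-1/\zeta})$, with no logarithmic loss. For $r\ge0$ put
$$E(r)=\max\Big\{\frac1\zeta-\gamma r,\ \frac1{\nu\zeta}\Big\}.$$

**Theorem 2.** *Assume (1) with $1<\nu\le2$ and $0<\zeta<2-1/\nu$. Fix $r\ge0$, $\delta_0>0$ and $\bar f>0$. For small $\varepsilon$, the parameters of Algorithm 1 can be chosen so that it uses at most $\varepsilon^{-E(r)-\delta_0}$ samples and the following holds with probability at least $1-\varepsilon$.*

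1. *If $C_k\ge\varepsilon^{-r}\varphi_k(0)$ for all $k$, no backtrack occurs and the last iterate has loss at most $\varepsilon$.*
2. *When $r=1$, the same is true if $C_k\ge\max\{\varphi_k(0),\bar f\}$ for all $k$.*

Together these give the main result.

**Theorem 3.** *Assume (1) with $1<\nu\le2$ and $0<\zeta<2-1/\nu$. For fixed $r\ge0$ and $\bar f>0$, as $\varepsilon\to0$,*
$$\mathcal N(\varepsilon,\varepsilon^{-r})=\varepsilon^{-E(r)+o(1)},\qquad \mathcal N_{\rm level}(\varepsilon,\bar f)=\varepsilon^{-1/\zeta+\gamma+o(1)} .$$

The exponent $\gamma$ has an informal explanation. A step of size $\eta$ with batch size $b$ faces two constraints. Noise in the sharpest directions multiplies the loss by about $\eta^2/b$, so $b\gtrsim\eta^2/\rho$. Noise in the directions of curvature $1/\eta$ must not outgrow the progress made there, so $b\gtrsim\eta^{1/\nu}$. The progress per sample, $\eta/b$, is largest when $\eta^{2-1/\nu}=\rho$, and it then equals $\rho^\gamma$.

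The results also separate the two components of PoNoS. Its test permits a better exponent, while its trial step prevents one at any fixed batch size.

**Corollary 1.** *Make the assumptions of Theorem 3.*

1. *With suitable predetermined nonnegative trial steps and batch sizes, the search (2)–(3) succeeds within $\varepsilon^{-1/\zeta+\gamma-o(1)}$ samples, with probability tending to one.*
2. *Suppose a line search has a fixed batch size $b$ and satisfies the Polyak bound $0\le\eta_k\le\varphi_k(0)/(c_p\|g_k\|^2)$ with fixed $c_p\in(0,1)$, as PoNoS does. Then it needs $\Omega(\varepsilon^{-1/\zeta})$ samples to succeed with probability $1/2$. The constant depends on $b$ and $c_p$.*

## 5 Conclusion

In one-pass Gaussian regression with $1<\nu\le2$ and $\zeta<2-1/\nu$, monotonicity costs a polynomial factor in the number of samples. Tolerating increases by a factor $\rho$ recovers a factor $\rho^{(\nu-1)/(2\nu-1)}$, up to subpolynomial terms, until the limit $\varepsilon^{-1/(\nu\zeta)}$ is reached.

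Algorithm 1 is an existence result. It uses the exponents, the constants in (1) and the target accuracy, and its own constants are very large. We report no experiments. For $\nu>2$ the lower bound holds but we have no matching upper bound. Multiple passes over a finite data set and non-quadratic losses are not covered.

# Appendix

## A The Algorithm

The parameters are $a\in(1/2,1)$, $\delta\in(0,1/4]$ and $\omega\in[0,1]$. Fix $s\in(1/2,a)$ and let $\Psi(y)=\min\{y,y^s\}$. Since $\log(1+y)\le\min\{y,\sqrt y\}$,
$$e^{-\Psi(y)}\le(1+y)^{-1}\qquad(y\ge0).\tag{5}$$
Choose an integer $Q\ge4$ so large that $N=\lceil2Q^s\rceil$ satisfies
$$8N(1+\log N)\le Q^a,\qquad 256(1+\log N)^2(N/Q)^\delta\le1.\tag{6}$$
Put $\pi_i=1/(8i(1+\log N))$ for $i\le N$. Then $\pi_i\ge Q^{-a}$ and $\sum_i\pi_i\le1/8$.

**Lemma 1.** *There is a polynomial $P(y)=\prod_{l=1}^q(1-\theta_ly)$, with $\theta_l>0$ and $\sum_l\theta_l=1$, such that*
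$$|P(y)|\,e^{-N\Psi(y/Q)}\le e^{-\Psi(y)}\qquad(y\ge0).$$

*Proof.* Let $T_n$ be the Chebyshev polynomial and take $P(y)=T_n\big(1-y/(2n^2Q)\big)^{2Q}$. Then $P(0)=1$ and $P'(0)=-1$. All roots are real and at least $4n^2Q\sin^2(\pi/4n)\ge Q$. Hence $0\le P(y)\le e^{-y}$ on $[0,Q]$, which gives the claim there.

On $[Q,4n^2Q]$ we have $|P|\le1$. For all $y\ge0$, the inequality $1+t^2/2\le\cosh t$ gives
$$|P(y)|\le P(-y)\le\big(\cosh\sqrt{y/Q}\big)^{2Q}\le e^{2\sqrt{Qy}}.$$
As $s>1/2$, we can fix $n$ so large that $|P(y)|\le e^{y^s}$ for all $y\ge Q$. In that range $N\Psi(y/Q)\ge2y^s$. ∎

Define
$$K_1=\sup_{y\ge0}\ (1+y)^2e^{-2N\Psi(y/Q)}\prod_l(1+\theta_ly)^2<\infty,\qquad \Lambda=\max\{Q,\ 4qK_1,\ 16q^2\}.$$

A **block** $\mathcal B(\sigma,\mu)$ of scale $\sigma$ and mass $\mu$ is a list of pairs (step size, batch size). If $\sigma\le1$, it is the single pair $(\sigma,\lceil32\mu\rceil)$. Otherwise it consists of the following *items*, in order.

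1. *Opening:* the sub-blocks $\mathcal B(\sigma/Q,\pi_i\mu)$ for $i=1,\dots,N$.
2. *Middle:* the long steps $(\theta_l\sigma,\lceil8K_1^2\mu\rceil)$ for $l=1,\dots,q$, with a sub-block $\mathcal B(\sigma/\Lambda,\mu/(4q))$ between any two consecutive ones.
3. *Closing:* the sub-blocks $\mathcal B(\sigma/Q,\pi_i\mu)$ for $i=N,\dots,1$.

The constants $K_3$ and $K_4$ below are fixed in Section B.4.

> **Algorithm 1.** Set $t_0=1$ and $L=\lceil\log^2(1/\varepsilon)\rceil$. For $i=1,2,\dots$:
>
> 1. Set $\sigma_i=1$ if $t_{i-1}<\varepsilon^{-\delta}$, and $\sigma_i=t_{i-1}^{\omega}$ otherwise. Set $t_i=t_{i-1}+\sigma_i$.
> 2. For each pair $(\eta,b)$ of $\mathcal B(\sigma_i,K_3\sigma_i^a)$, draw a batch of size $L^2b$, halve $\eta$ until (2) holds, and take the SGD step.
> 3. Stop if $t_i\ge K_4\varepsilon^{-1/\zeta}$.

## B Convergence Rates

### B.1 Common Lemmas

Consider one iteration with batch size $b$, conditionally on the past. Put
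$$v=H^{1/2}(w-w^*),\qquad R=\|v\|^2=2f(w),\qquad u=v/\sqrt R,\qquad \Pi=I-uu^\top .$$
A superscript $+$ marks values after the step. We write $\Pi_F$ for the projection onto a subspace $F$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 2.** *There are independent $\chi^2\sim\chi^2_b$, $G\sim N(0,\Pi)$ and $S\sim\chi^2_{b-1}$ such that, with*
$$z=\chi u+G,\qquad A=\langle z,Hz\rangle,\qquad B=\|\Pi Hz\|^2,\qquad h=\eta\chi/b,$$
*we have for every $\eta$*
$$v^+=\sqrt R\,(u-hHz),\qquad \varphi(\eta)=\frac R{2b}\big[(\chi-hA)^2+h^2BS\big].\tag{7}$$

*Proof.* The data matrix is $ZH^{1/2}$, with $Z$ a standard Gaussian $b\times d$ matrix. Put $\chi=\|Zu\|$, $o=Zu/\chi$ and $z=Z^\top o$. Given $Zu$, the vector $G=\Pi Z^\top o$ is $N(0,\Pi)$ and is independent of $(I-oo^\top)Z\Pi$.

The gradient is $\sqrt R\,\chi H^{1/2}z/b$, which gives $v^+$. Next, $\varphi(\eta)=\|Zv^+\|^2/(2b)$. The component of $ZHz$ along $o$ is $A$. The rest is $(I-oo^\top)Z\Pi Hz$. Given $Zu$ and $G$, its squared norm is $B$ times a $\chi^2_{b-1}$ variable. ∎

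For a line search, $h$ is therefore a function of $(\chi,A,B,S)$.

**Lemma 3.** *Let $F\subset u^\perp$ have dimension $n$. Let $T$ be symmetric, with $|\langle y,Ty\rangle|\ge\kappa\|y\|^2$ on $F$ for some $\kappa>0$. Given $\chi$, the variable $\|\Pi_FTz\|^2$ stochastically dominates $\kappa^2\chi_n^2$.*

*Proof.* Condition also on $G-\Pi_FG$. The compression of $T$ to $F$ has singular values at least $\kappa$. Hence $\|\Pi_FTz\|\ge\kappa\|\Pi_FG-y_0\|$ for a fixed $y_0\in F$. A noncentral chi-square variable dominates the central one. ∎

**Lemma 4.** *If $f(w)>\varepsilon$ and (4) holds, then for each fixed $p\ge1$ and small $\varepsilon$,*
$$\|h\|_p\le C(p)\sqrt\rho.\tag{8}$$

*Proof.* By (7) and the triangle inequality,
$$h^2\le\frac{4\rho(\chi^2+b)}{A^2+BS}.$$
Let $F$ be the intersection of $u^\perp$ with the span of the first $n+1$ eigenvectors. Then $A\ge B\ge\|\Pi_FHz\|^2$. By Lemma 3 with $n$ large, $A$ and $B$ have bounded inverse moments of any fixed order, uniformly in $u$ and $\chi$.

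If $b\le4p+1$, keep only $A^2$ in the denominator. Otherwise keep only $BS$, and use $\|b/S\|_p\le C(p)$. ∎

### B.2 The Lower Bound

The first lemma says that a line search cannot correlate its step with the noise in flat directions.

**Lemma 5.** *For every square-integrable function $\psi$ of $(\chi,A,B,S)$ and every fixed vector $y$,*
$$\big|\mathbb E[\psi\,\langle y,G\rangle]\big|\le C\sqrt b\,\|\psi\|_2\,\|H\Pi y\| .$$

*Proof.* We may assume $y\in u^\perp$. Condition on $(\chi,S)$ and regard $\Phi=(A,B)$ as a function of the standard Gaussian vector $G\in u^\perp$. We will cancel the effect on $\Phi$ of a move along $y$ by a small move in sharp directions.

*The sharp directions.* Let $E_1$ be the span of the first 21 eigenvectors. Let $E_2$ be the span of the first 21 eigenvectors with eigenvalue at most $\lambda_{21}/2$. By (1), all these eigenvalues are at least $c$. Put
$$F_i=E_i\cap\{u,Hu,H^2u\}^\perp,\qquad F=F_1\oplus F_2,$$
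so that $18\le\dim F_i\le21$. Let $J:F\to\mathbb R^2$ be the derivative of $\Phi$ along $F$. For a unit vector $t\in\mathbb R^2$,
$$J^\top t=2\Pi_F(t_1H+t_2H^2)z=2\Pi_F(t_1H+t_2H^2)G.$$
Thus $J$ has bounded derivative and $\mathbb E\|J\|\le C$.

Let $\bar\lambda$ be the midpoint of the gap between the two groups of eigenvalues. On one side of $\bar\lambda$, the function $t_1+t_2\lambda$ has constant sign and modulus $|t_1+t_2\bar\lambda|+|t_2||\lambda-\bar\lambda|$. So $t_1H+t_2H^2$ is definite on $E_1$ or on $E_2$, with eigenvalues of modulus at least $c$. Lemma 3 gives $\mathbb E\|J^\top t\|^{-17}\le C$, uniformly in $t$.

Let $\varsigma=\min_t\|J^\top t\|$. The integral $I=\int\|J^\top t\|^{-17}dt$ over the unit circle has bounded mean, so $\varsigma>0$ almost surely. On an arc of length $\varsigma/\|J\|$ we have $\|J^\top t\|\le2\varsigma$. Hence $\varsigma^{-16}\le C\|J\|I$, and Cauchy–Schwarz gives
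$$\mathbb E\,\varsigma^{-8}\le C.$$

*Integration by parts.* The derivative of $\Phi$ along $y$ is
$$D=2\big(\langle z,Hy\rangle,\ \langle z,H\Pi Hy\rangle\big).$$
It has $L^4$ norm at most $C(\chi+1)\|Hy\|$, and its own derivative is at most $C\|Hy\|$. For $\vartheta>0$ define the smooth vector field
$$V=J^\top(JJ^\top+\vartheta)^{-1}D\in F.$$
The norms of $(JJ^\top+\vartheta)^{-1}$, $J^\top(JJ^\top+\vartheta)^{-1}$ and $J^\top(JJ^\top+\vartheta)^{-1}J$ are at most $\varsigma^{-2}$, $\varsigma^{-1}$ and $1$. Since $\dim F\le42$, the product rule gives
$$\|V\|\le\frac{\|D\|}\varsigma,\qquad|\operatorname{div}V|\le C\Big(\frac{\|D\|}{\varsigma^2}+\frac{\|Hy\|}\varsigma\Big).$$
By Hölder's inequality, $\langle G,V\rangle-\operatorname{div}V$ has $L^2$ norm at most $C(\chi+1)\|Hy\|$, uniformly in $\vartheta$.

For $\psi\in C_c^1(\mathbb R^2)$, Gaussian integration by parts along $y-V$ yields
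$$\mathbb E\big[\psi(\Phi)\big(\langle G,y\rangle-\langle G,V\rangle+\operatorname{div}V\big)\big]=\mathbb E\big\langle\nabla\psi(\Phi),\ \vartheta(JJ^\top+\vartheta)^{-1}D\big\rangle .$$
The right side tends to zero as $\vartheta\to0$, by dominated convergence. This proves the conditional bound with $\chi+1$ in place of $\sqrt b$. It extends to all square-integrable $\psi$ by density. Averaging over $(\chi,S)$ with Cauchy–Schwarz finishes the proof. ∎

Define the tail loss $Y_m=\sum_{j>m}v_j^2$. The next lemma limits how fast it can fall, and shows that noisy steps push it up.

**Lemma 6.** *There is a constant $m_0$ such that the following holds for $m_0\le m\le d/2$ and $Y_m>0$. For any choice of the step, $Y_m^+>0$ almost surely and*
$$\mathbb E[Y_m/Y_m^+]\le1+Cb/m.\tag{9}$$
*For a line search satisfying (8),*
$$\mathbb E\frac{Y_m}{Y_m^+}\le1+C\lambda_m\sqrt b\,\|h\|_2-c\,\mathbb E\min\{1,m\lambda_m^2h^2\}+\frac{Cb}m\min\{1,\rho b\lambda_m^2\}+Cb\lambda_m .\tag{10}$$

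*Proof.* Write the projection of $u$ onto the coordinates $j>m$ as $\alpha\hat u$, with $\|\hat u\|=1$ and $0<\alpha\le1$. Put $\kappa=h/\alpha$ and $\ell=\langle H\hat u,z\rangle$. Let $\Theta$ be the squared norm of the part of $Hz$ that lies in these coordinates and is orthogonal to $\hat u$. By (7),
$$X:=Y_m^+/Y_m=(1-\kappa\ell)^2+\kappa^2\Theta .$$

Vectors in $u^\perp$ supported on $m<j\le2m$ are orthogonal to $\hat u$. By Lemma 3, $\Theta$ therefore dominates $\lambda_{2m}^2\chi^2_{m-1}$. Also $\|\ell\|_8\le C\lambda_m\sqrt b$. Minimizing $X$ over $\kappa$ gives
$$1/X\le1+\ell^2/\Theta,\qquad\text{where}\quad\|\ell^2/\Theta\|_2\le Cb/m.\tag{11}$$
This proves (9).

For (10), split $\kappa\ell=x_0+x_1$, where
$$x_0=h\chi\langle\hat u,H\hat u\rangle,\qquad x_1=\kappa\langle H\hat u,G\rangle .$$
Put $\Sigma=m\lambda_{2m}^2/2$ and $y=\kappa^2\Sigma$. The event
$$\mathcal G=\{\Theta\ge\Sigma,\ \langle H\hat u,G\rangle^2\le\Sigma/400\}$$
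fails with probability at most $Ce^{-cm}$. On $\mathcal G$ we have $X\ge(1-x_0-x_1)^2+y$ and $x_1^2\le y/400$. We claim that on $\mathcal G$,
$$\frac1X\le1+2x_1\mathbf 1_{y<2}-\frac{\min\{y,2\}}{16}+5|x_0|+\frac{C\chi^2}m\min\{1,x_0^2\}.\tag{12}$$
There are three cases.

- If $y\ge2$, then $1/X\le1/2$ and (12) holds.
- If $y<2$ and $|x_0|\le1/4$, then $x=x_0+x_1$ has $|x|\le1/3$. Hence $1/X\le(1-x)^{-2}-y/8\le1+2x+6x^2-y/8$. Now use $6x^2\le3|x_0|+0.03y$.
- If $y<2$ and $|x_0|>1/4$, then $x_0^2\le Cy\chi^2/m$ gives $1/X\le1/y\le C\chi^2/m$. The first three terms on the right of (12) have a positive sum.

By (11), inequality (12) also holds outside $\mathcal G$ once $\ell^2/\Theta+2|x_1|\mathbf 1_{y<2}+1$ is added. This quantity has $L^2$ norm at most $Cb$. The complement of $\mathcal G$ therefore contributes at most $Cbe^{-cm}\le Cb\lambda_m$.

It remains to take expectations in (12). Let $\bar y=\mathbb E\min\{y,2\}$ and $\psi=\kappa\mathbf 1_{y<2}$, which is a function of $(\chi,A,B,S)$. We have
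$$\|H\Pi H\hat u\|\le\alpha\lambda_m+\lambda_m^2,\qquad\alpha\|\psi\|_2\le\|h\|_2,\qquad\lambda_m\|\psi\|_2\le C\sqrt{\bar y}.$$
Lemma 5 then gives
$$2\,\mathbb E[x_1\mathbf 1_{y<2}]\le C\lambda_m\sqrt b\,\big(\|h\|_2+\sqrt{\bar y}\big)\le C\lambda_m\sqrt b\,\|h\|_2+\frac{\bar y}{32}+Cb\lambda_m^2.$$
Finally, $y\ge cm\lambda_m^2h^2$ and $\mathbb E|x_0|\le\lambda_m\sqrt b\,\|h\|_2$, while (8) gives $\mathbb E[\chi^2x_0^2]\le C\rho b^2\lambda_m^2$. These bounds yield (10). ∎

**Proof of Theorem 1.** Fix a budget $n$. Stop the run when it succeeds, or when its next batch would exceed the budget. Put $n_k=b_0+\dots+b_{k-1}$. Let $M$ be the largest index with $Y_M(w_0)\ge200\varepsilon$. By (1), $M\asymp\varepsilon^{-1/(\nu\zeta)}$, and $m_0\le M\le d/2$ for small $\varepsilon$.

By (9), the stopped process $e^{-Cn_k/M}Y_M(w_0)/Y_M(w_k)$ is a nonnegative supermartingale. At success, $Y_M(w_k)\le2\varepsilon$. The maximal inequality bounds the success probability by $e^{Cn/M}/100$. This proves the second term of the lower bound.

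For the first term, let
$$m=\max\big\{m_0,\ \lceil\rho^{(1+\delta)/(2\nu-1)}\rceil\big\},\qquad n^*=\frac{m\lambda_m}{\lambda_M}\asymp\varepsilon^{-1/\zeta}\rho^{-(1+\delta)\gamma}.$$
If $m>M$, then $n^*\le CM$ and we are done. So assume $m\le M$ and $n\le n^*$.

Put $\Sigma=m\lambda_m^2\le C\rho^{-1-\delta}$. At a given iteration, let $\bar h=\mathbb E\min\{1,\Sigma h^2\}$. By (8) with $p=2+2/\delta$,
$$\|h\|_2^2\le\bar h/\Sigma+\Sigma^{1/\delta}\,\mathbb E|h|^{2+2/\delta}\le\bar h/\Sigma+C.\tag{13}$$
Consider the potential
$$W=Y_M^{-1/2}\,Y_m^{-\theta},\qquad\theta=\frac{\lambda_M}{2\lambda_m}\le\frac12 .$$
Hölder's inequality gives
$$\mathbb E[W^+/W]\le\mathbb E[Y_M/Y_M^+]^{1/2}\ \mathbb E[Y_m/Y_m^+]^{\theta}.$$

Apply (10) at both indices. We have $m\lambda_m\le1$, $b\le n^*$ and $\rho\Sigma\le C$. Hence the error terms $b\lambda_M$ and $\theta b/m$ are at most $Cb/n^*$, and so is
$$\rho b^2\lambda_M^2/M\le b\lambda_M\,\rho\lambda_m .$$
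Using (13), we obtain
$$\log\mathbb E\frac{W^+}W\le\lambda_M\Big(C\sqrt{b\bar h/\Sigma}-\frac{c\bar h}{\lambda_m}\Big)+\frac{Cb}{n^*}\le\frac{C\lambda_Mb\lambda_m}{\Sigma}+\frac{Cb}{n^*}\le\frac{Cb}{n^*}.$$
The middle step maximizes over $\bar h\ge0$.

So the stopped process $e^{-Cn_k/n^*}W_k/W_0$ is a nonnegative supermartingale. Both tail losses start at $200\varepsilon$ or more, and are at most $2\varepsilon$ at success. At that time $W_k/W_0\ge10$. The success probability is thus at most $e^{Cn/n^*}/10$, which is below $1/4$ for $n\le cn^*$. Since $\gamma<1$, the theorem follows. ∎

### B.3 The Effect of One Block

Here every step of a block is taken as listed. A block then multiplies the error $e=w-w^*$ by a random matrix $\mathcal M$. Write $\|e\|_H^2=\langle e,He\rangle$, and put
$$\beta=2-\delta,\qquad\tau=2-a+\delta\in[1,\beta],\qquad U(y)=\frac y{(1+y)^\beta},\qquad\Gamma_\sigma(\lambda)=\Big(\frac\sigma{1+\sigma\lambda}\Big)^\tau .$$
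Note that $yU(y)\le y^a$. At scale $\sigma$ we use the variable $y=\sigma\lambda$. For a function $W$ of $y$, we write $W[e]=\langle e,W(\sigma H)e\rangle$ and $\operatorname{tr}W=\sum_jW(\sigma\lambda_j)$.

**Lemma 7.** *There is $K_2$ such that, if $\sigma>1/\Lambda$ and $\mu\ge K_2\operatorname{tr}((\sigma H)^a)$, the block $\mathcal B(\sigma,\mu)$ has the following properties.*

1. *It uses at most $C\mu$ samples, and its step sizes sum to at most $2\sigma$.*
2. *$\mathbb E\mathcal M=p(H)$ for a polynomial with $|p(\lambda_j)|\le e^{-\Psi(\sigma\lambda_j)}$ for all $j$.*
3. *$\operatorname{Var}\langle e',\mathcal Me\rangle\le U[e']\,U[e]/\mu$ for all $e,e'$.*
4. *The matrix $\mathcal M'$ of any initial segment satisfies $\mathbb E\|\mathcal M'e\|_H^2\le8\Lambda^2\langle e,H\Gamma_\sigma(H)e\rangle$.*

*Proof.* We use induction on the depth of the recursion. Constants $C$ in this proof do not depend on $K_2$. Taking $K_2\ge2\Lambda$ ensures $\mu\ge1$. For a single step $(\eta,b)$, the Gaussian fourth-moment formula gives
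$$\operatorname{Var}\langle e',e^+\rangle\le\frac{2\eta^2}b\|e'\|_H^2\|e\|_H^2 .\tag{14}$$

*Base case.* If $\sigma\le1$, then $y\le1$ on the spectrum. So $0\le1-y\le e^{-\Psi(y)}$ and $y\le4U(y)$, and properties 1–3 follow. They give $\mathbb E\|\mathcal Me\|_H^2\le2\|e\|_H^2$. Since $\Gamma_\sigma\ge(2\Lambda)^{-2}$, property 4 follows too.

*Properties 1 and 2.* Let $\sigma>1$. The sub-blocks satisfy the hypothesis, because $\pi_i\ge Q^{-a}$ and $1/(4q)\ge\Lambda^{-a}$. Their masses sum to at most $\mu/2$, and their scales to at most $\sigma/2$. The long steps use at most $9qK_1^2\mu$ samples and sum to $\sigma$. This gives property 1, with constant $\max\{33,18qK_1^2\}$. Property 2 follows from Lemma 1.

*Expansion over noise events.* Number the items consecutively. Item $i$ acts as $p_i(H)+\Delta_i$, where the $\Delta_i$ are independent and centered, and
$$\mathbb E\langle e',\Delta_ie\rangle^2\le\kappa_iW_i[e']W_i[e].$$
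For a sub-block of scale $\sigma/Q'$ and mass $\mu'$, we have $W_i=U(y/Q')$ and $\kappa_i=1/\mu'$. For a long step, $W_i=y$ and $\kappa_i=\theta_l^2/(4K_1^2\mu)$. Diagonalizing any $T\succeq0$ shows that
$$\mathbb E\langle\Delta_ie,T\Delta_ie\rangle\le\kappa_i\operatorname{tr}\big(TW_i(\sigma H)\big)\,W_i[e].\tag{15}$$

Expand the product of the items. Terms with different sets of factors $\Delta_i$ are uncorrelated. Repeated use of (15) gives
$$\operatorname{Var}\langle e',\mathcal Me\rangle\le\sum_{n\ge1}\ \sum_{i_1<\dots<i_n}\Big(\prod_{l=1}^n\kappa_{i_l}\Big)\,(p_{<i_1}^2W_{i_1})[e]\ (p_{>i_n}^2W_{i_n})[e']\ \prod_{l<n}\operatorname{tr}\big(W_{i_l}\,p^2_{(i_l,i_{l+1})}\,W_{i_{l+1}}\big).\tag{16}$$
Here $p_{<i}$, $p_{>i}$ and $p_{(i,j)}$ are the products of the means before $i$, after $i$, and strictly between $i$ and $j$.

*Terms with $n=1$.* Consider the $i$-th opening sub-block, and put $\bar y=\min\{y/Q,1\}$. Since $i\le Q$,
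$$\frac{p_{<i}^2W_i}{U}\le\frac{e^{-2(i-1)\bar y}(1+Q\bar y)^\beta}Q\le\frac1Q\Big(\frac{1+Q\bar y}{1+(i-1)\bar y}\Big)^\beta\le\frac4Q\Big(\frac Qi\Big)^\beta .$$
All long steps and all closing sub-blocks come after it. So Lemma 1 and (5) give $p_{>i}^2W_i\le U/Q$. In units of $U[e']U[e]/\mu$, the opening contributes at most
$$32(1+\log N)\,Q^{-\delta}\sum_{i\le N}i^{\delta-1}\le32(1+\log N)^2(N/Q)^\delta\le\tfrac18,$$
by (6). By symmetry, the closing also contributes at most $1/8$.

For a middle item, both $p_{<i}^2$ and $p_{>i}^2$ are at most $K_1(1+y)^{-2}$. The long steps therefore contribute at most $\sum_l\theta_l^2/4\le1/4$. The middle sub-blocks have $W_i\le y/\Lambda$ and contribute at most $4q^2K_1^2/\Lambda^2\le1/4$. The total for $n=1$ is at most $3/4$.

*Terms with $n\ge2$.* We claim that $W_i\,p_{(i,j)}^2W_j\le Cy^a$ for all $i<j$. For $y\le1$ the left side is at most $Cy^2$. Let $y\ge1$. If a sub-block lies strictly between $i$ and $j$, its mean decays faster than any power of $y$, and the claim follows. Otherwise, since long steps are never adjacent, there are three possibilities:

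- two adjacent sub-blocks, which give $Cy^{2\delta-2}$;
- a sub-block next to a long step, which gives $Cy^{\delta}$;
- two sub-blocks separated by one long step, which give $Cy^{2\delta}$.

As $2\delta\le a$, the claim holds. Each trace in (16) is thus at most $C\mu/K_2$. Moreover $\kappa_i\le C/\mu$, both end weights are at most $CU$, and the number of terms is a constant. For large $K_2$, the terms with $n\ge2$ contribute at most $1/4$. This proves property 3.

*Property 4.* An initial segment consists of the complete items before some sub-block $i$, followed by a possibly empty initial segment of that sub-block. Let $\sigma'$ be its scale and $\tilde e$ the error on entering it. By induction it suffices to show
$$\mathbb E\langle\tilde e,H\Gamma_{\sigma'}(H)\tilde e\rangle\le\langle e,H\Gamma_\sigma(H)e\rangle.\tag{17}$$
For $i=1$ this holds because $\Gamma_{\sigma'}\le\Gamma_\sigma$. For $i>1$, the ratio $p_{<i}^2\Gamma_{\sigma'}/\Gamma_\sigma$ is at most:

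- $Q(1+y)/(Q+y)^2\le1/Q+1/4$ in the opening;
- $K_1/\Lambda$ in the middle;
- $1/Q$ in the closing.

So the mean of $\tilde e$ contributes at most half of the right side of (17).

For the variance, apply (16) to the items before $i$. The only change is the final weight. Either it contains the mean of a sub-block, or it involves at most one long step. In both cases it is at most $C(1+y)^2U$. Hence the variance contributes at most
$$\frac C\mu\operatorname{tr}\big(\lambda\Gamma_\sigma(1+y)^2U\big)\,U[e]=\frac{C\sigma^{\tau-1}}\mu\operatorname{tr}\big(y^2(1+y)^{a-2}\big)\,U[e]\le\frac C{K_2}\langle e,H\Gamma_\sigma(H)e\rangle,$$
where we used $\tau\le\beta$. Increasing $K_2$ proves (17). ∎

### B.4 The Upper Bound

**Proof of Theorem 2.** Choose $a\in(1/\nu,1)$ with $\zeta<2-a$. Then $a>1/2$ and $\operatorname{tr}H^a\le C$. Choose $\delta$ so small that $\delta'=2\delta/(2-\zeta)<1$. If $r=0$, put $\omega=0$. If $r>0$, require also $2\delta'<r$, and put
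$$\omega=\min\{1,\ \zeta(r-2\delta')/\tau\}.$$

The *free run* takes every trial step of Algorithm 1 without testing it. We will show that with high probability all of its steps pass (2), so that it coincides with Algorithm 1. The *reference run* is the free run without the factor $L^2$ in the batch sizes. We write $\mathbb E_0$ for its expectation, and $R_k=2f(w_k)$.

The $\sigma_i$ are nondecreasing and $t_i\le2t_{i-1}$. Comparison with an integral gives, for each fixed $x>0$,
$$\sum_{l\le i}\sigma_lt_l^{x-1}\le Ct_i^x.\tag{18}$$

*Step 1: the expected loss of the reference run.* Let $\mathcal R_i$ be the value of $\mathbb E_0R$ after block $i$. Take $K_3\ge K_2\operatorname{tr}H^a$, so that Lemma 7 applies. Decompose the error into its mean and the orthogonal noise terms created by the blocks. By (5), (15) and the inequality $\prod_l(1+\sigma_l\lambda)\ge1+\lambda\sum_l\sigma_l$,
$$\mathcal R_i\le\sum_j\frac{v_{0,j}^2}{(1+(t_i-1)\lambda_j)^2}+\sum_{l\le i}\frac{\mathcal R_{l-1}}{K_3\sigma_l^a}\sum_j\frac{\sigma_l^2\lambda_j^2}{(1+(t_i-t_{l-1})\lambda_j)^\beta}.$$
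Using (1) and $yU(y)\le y^a$, we get
$$\mathcal R_i\le Ct_i^{-\zeta}+\frac C{K_3}\sum_{l\le i}\mathcal R_{l-1}\Big(\frac{\sigma_l}{t_i-t_{l-1}}\Big)^{2-a},$$
with $C$ independent of $K_3$.

If $\mathcal R_{l-1}$ is replaced by $t_l^{-\zeta}$, the last sum is at most $Ct_i^{-\zeta}$. Indeed, for $t_l\ge t_i/2$ we use $t_i-t_{l-1}\ge(i-l+1)\sigma_l$ and $2-a>1$. The other terms sum to at most $Ct_i^{a-2}\sum_l\sigma_lt_l^{1-a-\zeta}$, and (18) applies.

We fix $K_3$ large. Induction on $i$ and property 4 of Lemma 7 then give
$$\mathcal R_i\le Ct_i^{-\zeta},\qquad\mathbb E_0R_k\le C\sigma_i^\tau t_i^{-\zeta}\tag{19}$$
for every iterate $k$ of block $i$, endpoints included.

*Step 2: high moments of the free run.* We use Nelson's (1973) hypercontractive inequality. If $F=\sum_nF_n$ is the Wiener chaos decomposition of a polynomial in Gaussian variables and $L\ge2$, then
$$\|F\|_L^2\le\sum_n(L-1)^n\|F_n\|_2^2 .$$

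Expand a linear functional of $v_k$ in the centered empirical covariances of the individual steps. The terms are orthogonal. A term involving $n$ steps lies in the chaos of order $2n$, and multiplying all batch sizes by $L^2$ divides its second moment by $L^{2n}$. So the $L^L$ norm of the functional in the free run is at most its $L^2$ norm in the reference run. The same holds after centering.

Summing over coordinates gives $\|R_k\|_{L/2}\le\mathbb E_0R_k$. By Jensen's inequality, $\bar R_k=\mathbb E[R_{k+1}\mid w_k]$ satisfies $\|\bar R_k\|_{L/2}\le\mathbb E_0R_{k+1}$. By (19) and Markov's inequality, each step $k$ of block $i$ satisfies
$$R_k+\bar R_k\le C\sigma_i^\tau t_i^{-\zeta},\tag{20}$$
except with probability $Ce^{-cL}$. With the same exception, the last iterate has $R\le Ct_i^{-\zeta}$. This is at most $2\varepsilon$ once $K_4$ is fixed large enough.

*Step 3: the loss is never too small.* The Gaussian fourth-moment formula gives, in either run,
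$$\mathbb E[R_{k+1}\mid w_k]\ge\|v_k-\eta_kHv_k\|^2+\frac{\eta_k^2}{b_k}\operatorname{tr}(H^2)R_k.\tag{21}$$
Let $k$ lie in a block $i$ with $t_{i-1}\ge\varepsilon^{-\delta}$, and put $\lambda_*=t_i^{-1-\delta'}$. Let $v'$ be the normalized projection of $v_0$ onto the eigenvalues at most $\lambda_*$. By (1), that projection has squared norm at least $c\lambda_*^\zeta$.

The steps taken so far sum to at most $2t_i$. For small $\varepsilon$, all factors $1-\eta_l\lambda$ on the support of $v'$ thus lie in $[0,1]$, and their product is at least $1/2$. Hence $\mathbb E\langle v',v_k\rangle\ge c\lambda_*^{\zeta/2}$.

Block $l$ has at most $C\sigma_l^a$ steps. By (14), (21), (19) and (18), the variance of $\langle v',v_k\rangle$ in the reference run is at most
$$C\lambda_*^2\sum_{k'<k}\mathbb E_0R_{k'+1}\le C\lambda_*^2\sum_{l\le i}\sigma_l^{2+\delta}t_l^{-\zeta}\le C\lambda_*^2t_i^{2+\delta-\zeta}=C\lambda_*^\zeta t_i^{-\delta}.$$
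By Step 2, except with probability $Ce^{-cL}$, the free run has
$$R_k\ge\langle v',v_k\rangle^2\ge c\,t_i^{-\zeta(1+\delta')}.\tag{22}$$

*Step 4: every trial step is accepted.* All batches of the free run have size $b\ge L^2$. Let $\hat H$ be the empirical covariance of a batch. In the notation of Lemma 2, chi-square tail bounds show that
$$b/2\le\chi^2\le2b,\qquad S\le2b,\qquad\langle G,HG\rangle\le L,\qquad\operatorname{tr}\hat H\le1,$$
except with probability $Ce^{-cL}$. There are polynomially many steps in $1/\varepsilon$. So with probability at least $1-\varepsilon$, these bounds and those of Steps 2 and 3 hold simultaneously. We work on this event.

A block with $\sigma_i=1$ is a single step of size $1\le1/\|\hat H\|$. It satisfies (2) even with $C_k=\varphi_k(0)$. This settles the initial phase, and the whole run when $r=0$.

For the other blocks, $A\le2\chi^2\|Hu\|+2L$ and $B\le2\chi^2\|Hu\|^2+2L$. By (7) and (21),
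$$\varphi_k(\eta_k)\le C\Big(R_k+\eta_k^2\|Hv_k\|^2+L^2\frac{\eta_k^2}{b_k}R_k\Big)\le CL^2(R_k+\bar R_k).$$
We also have $R_k/4\le\varphi_k(0)\le R_k$. If $\mathbf r$ and $\mathbf r^+$ are the batch residuals before and after the step, then
$$\eta_k\|g_k\|^2=\langle\mathbf r,\mathbf r-\mathbf r^+\rangle/b_k\le3\varphi_k(0)+\varphi_k(\eta_k).$$
By (20) and the choice of $\omega$,
$$\varphi_k(\eta_k)+\tfrac12\eta_k\|g_k\|^2\le CL^2t_i^{\zeta(r-1-2\delta')}.\tag{23}$$

By (22) and $t_i\le C\varepsilon^{-1/\zeta}$, the right side is at most
$$CL^2t_i^{\zeta(r-\delta')}\varphi_k(0)\le CL^2\varepsilon^{-r+\delta'}\varphi_k(0)\le\varepsilon^{-r}\varphi_k(0)$$
for small $\varepsilon$. This proves assertion 1. If $r=1$, the right side of (23) is at most $CL^2\varepsilon^{2\zeta\delta\delta'}\le\bar f$. This proves assertion 2.

*Step 5: the number of samples.* By Lemma 7 and (18), the algorithm uses at most
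$$CL^2\sum_i\sigma_i^a\le CL^2\big(\varepsilon^{-\delta}+\varepsilon^{-(1-\omega(1-a))/\zeta}\big)$$
samples. As $a\downarrow1/\nu$ and $\delta\downarrow0$, we have $\omega\to\min\{1,\zeta r/(2-1/\nu)\}$. Hence $(1-\omega(1-a))/\zeta\to E(r)$. Choosing $a$ and $\delta$ close enough to these limits gives the stated budget. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Algorithm 1 has tolerance $\varepsilon^{-r}$ when $C_k=\varepsilon^{-r}\varphi_k(0)$. It has level $\bar f$ when $C_k=\max\{\varphi_k(0),\bar f\}$. So Theorem 2 gives both upper bounds. Theorem 1 gives the lower bounds, with $\rho=\varepsilon^{-r}$ and $\rho=\bar f/\varepsilon$ respectively. Both $\delta$ and $\delta_0$ are arbitrary. Finally, $\zeta<2-1/\nu$ implies $E(1)=1/\zeta-\gamma$. ∎

**Proof of Corollary 1.** For part 1, take the trial steps and batch sizes of Theorem 2 with $r=1$, and let $T$ be their number. Precede them by $T$ iterations with step size $0$ and batch size $1$. This at most doubles the number of samples.

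By induction, (3) is at least the average of $\varphi_0(0),\dots,\varphi_k(0)$. By the law of large numbers, the first $T$ of these values average at least $2f(w_0)/3$, with probability tending to one. On that event $C_k\ge\max\{\varphi_k(0),f(w_0)/3\}$ for $T\le k<2T$. Since $f(w_0)\ge c$, assertion 2 of Theorem 2 applies, for every $\delta_0>0$.

For part 2, Lemma 2 turns the Polyak bound into $|h|\le\chi/(2c_pA)$. The inverse moments of $A$ from the proof of Lemma 4 then give (8) with $\rho=b/c_p^2$. The proof of Theorem 1 uses (4) only through (8), so its conclusion holds with this constant value of $\rho$. ∎
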